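\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Sequential Quantiles at the Metric Entropy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential estimator of the quantile function reads i.i.d.\ observations once, in limited memory, and must then report any quantile that is requested. Hermite series estimators do this with few coefficients by exploiting regularity of the distribution, at the price of a bias. We determine how much memory regularity can save. For every class of distributions that can be discretised on a mesh of polynomial size, reproducing all quantiles of $n$ observations with rank error $n\delta$ takes essentially $H(\delta)+1/(n\delta^2)$ bits, where $H$ is the metric entropy of the class in Kolmogorov distance. In the upper bound the entropy has leading constant arbitrarily close to one and is evaluated at a scale finer by a factor of order $\log\log n$. The other terms carry logarithmic factors. The estimator adapts its memory to the unknown distribution. For standard classes we obtain sharp thresholds. For example, asymptotic equivalence with the empirical distribution function is possible for standardised log-concave densities if and only if the memory grows faster than $n^{1/6}$ bits. We also show that estimators based on running averages can need exponentially more memory than the optimum.
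\end{abstract}

\section{Introduction}

The quantiles of a data stream are often needed when there is no room to store the stream and it is not known in advance which quantiles will be requested. Let $X_1,\dots,X_n$ be i.i.d.\ with cumulative distribution function (CDF) $F$. With unlimited memory one would use the empirical distribution function (EDF) and its inverse,
$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\},\qquad F_n^{-1}(p)=\inf\{x:F_n(x)\ge p\}.$$
Write $\|\cdot\|$ for the supremum norm. Any CDF $\hat F$ with $\|\hat F-F_n\|\le\delta$ satisfies
$$F_n^{-1}(p-\delta)\le\hat F^{-1}(p)\le F_n^{-1}(p+\delta),\qquad \delta<p\le1-\delta .$$
If $\delta=o(n^{-1/2})$ we call $\hat F$ \emph{asymptotically equivalent} to the EDF. It then inherits the Brownian bridge limit, the confidence bands and the first order quantile theory of the EDF.

Stephanou, Varughese and Macdonald \cite{SVM} proposed to maintain $N+1$ Hermite coefficients as running averages and to compute arbitrary quantiles from them. The memory is small because the distribution is assumed to be regular, and a bias remains for fixed $N$. For densities on the half line with $(x-\frac d{dx})^rf\in L_2$ and a moment condition, they obtain mean squared error $O(n^{-2r/(2r+1)})$ from $N\sim n^{2/(2r+1)}$ coefficients. The real line is treated in \cite{SV}. Moment sketches \cite{Gan} and spline sketches \cite{LTV} also profit from regularity. These methods raise a general question. Given what is known about $F$, how much memory does it take to estimate the whole quantile function as well as the EDF does?

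Existing theory covers the extremes. A single prespecified quantile of an i.i.d.\ or randomly ordered stream needs very little memory \cite{Tierney,MV}. All quantiles of an arbitrary stream need about $1/\delta$ words \cite{KLL,GSW}, which exceeds $\sqrt n$ at the accuracy above. For one-pass regression over H\"older classes, Quan and Lin \cite{QL} found the minimal memory. We know of no result for a general class of distributions.

The natural candidate is the metric entropy $H(\delta)$, the number of bits needed to write down a member of the class to accuracy $\delta$. In other problems this candidate fails. A parity on $d$ bits cannot be learned from polynomially many samples in $o(d^2)$ bits \cite{Raz}. Estimating a $d$-dimensional Gaussian mean from the optimal number of samples takes order $d\log d$ bits when the answer takes order $d$ \cite{WWD}.

In this article we show that for quantiles the candidate is correct. Let $B(n,\delta)$ be the least memory with which $\|\hat F-F_n\|\le\delta$ can be achieved over a class. Under a mild discretisation condition, our main result (theorem \ref{law}) gives, for every fixed $\eta\in(0,1]$ and all $\delta\ge(\log n)^5/n$,
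$$\max\Big\{H(5\delta),\frac c{n\delta^2}\Big\}-2\le B(n,\delta)\le(1+\eta)H\Big(\frac{c\eta\delta}{\log\log n}\Big)+O\Big(\log^2n+\frac{\log^7n}{n\delta^2}\Big).$$
No smoothness, convexity or basis is assumed. The two terms are the cost of describing the distribution and the cost of describing the sampling noise. The second has the same form as the number of segments in a learned index \cite{FLV}. For the following classes we remove the logarithms: asymptotic equivalence is possible if and only if the ratio of the memory to the stated threshold tends to infinity (theorem \ref{exact}).

\begin{center}
\begin{tabular}{l|c}
\hline
Class of densities & Threshold in bits\\\hline
Bounded unimodal on $[0,1]$ & $n^{1/4}$\\
Log-concave, mean $0$, variance $1$ & $n^{1/6}$\\
$\|(x-\frac d{dx})^rf\|_2$ bounded & $n^{2/(2r+3)}$\\\hline
\end{tabular}
\end{center}

Our estimator measures the quantiles a few at a time and compresses the measurements as they appear. It uses three existing ideas. Lebeda and T\v etek \cite{LT}, in testing a known $F$, observed that intervals of small mass can be measured one after another because each needs few observations. Storing only the answers that contradict the majority of the remaining hypotheses is the halving method \cite{Lit}. Steinhardt, Valiant and Wager \cite{SVW} used it to simulate statistical queries in small memory, with a logarithmic factor in memory and a polynomial increase in sample size. Finally, we avoid that logarithmic factor by adapting the splitting rule in Indyk's near neighbour structure for $\ell_\infty$ \cite{Indyk}.

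Section \ref{background} contains the definitions and section \ref{sweep} the measurement procedure. Sections \ref{general} and \ref{piecewise} give compression algorithms for general and for piecewise models. In section \ref{quality} we prove the matching bounds, treat streams of unknown length and show that running averages cannot attain the bounds. We conclude in section \ref{conclusion}. The calculations for the three classes are in appendix \ref{classes}.

\section{Background}\label{background}

Logarithms are to base two, $L=\log n$, and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Sequential Estimators and Metric Entropy}

A \emph{sequential estimator} holds a state, which is a positive integer. When $X_i$ arrives, the state is replaced by a function of the old state, $i$, $X_i$ and a fresh uniform variable $V_i$. The estimate $\hat F$ is a function of the final state. The estimator uses $B$ bits if its state never exceeds $2^B$. Thus everything that is retained counts as memory, including the answer. As is usual in this model \cite{Raz,WWD}, computation within an update is unrestricted. The length $n$ is known until section \ref{anytime}.

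For a class $\cF$ of CDFs on $\mathbb R$ we define three quantities.
\begin{itemize}
\item $B(n,\delta)$ is the least $B$ such that some estimator using $B$ bits has $P_F(\|\hat F-F_n\|\le\delta)\ge3/4$ for all $F\in\cF$.
\item $H(\varepsilon)$ is the logarithm of the least number of CDFs such that every $F\in\cF$ is within $\varepsilon$ of one of them.
\item $U(\varepsilon)$ is the least size of a \emph{mesh}, that is, a partition of $\mathbb R$ into intervals each of which is a single point or has mass at most $\varepsilon$ under every $F\in\cF$.
\end{itemize}
The class has a \emph{polynomial mesh} if $U(\varepsilon)=O(\varepsilon^{-C})$. A uniform bound on the densities and on one absolute moment is sufficient. For any class, cutting the line at the $\varepsilon,2\varepsilon,\dots$ quantiles of the members of a cover gives
\begin{equation}\label{mesh}
\log U(3\varepsilon)\le H(\varepsilon)+\log(3/\varepsilon).
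\end{equation}

\subsection{Uniform Samples}

Call a sample of size $m\le n$ in $[0,1]$, with empirical measure $P_m$, \emph{regular} if for every interval $I\subset[0,1]$
\begin{equation}\label{reg}
\big|P_m(I)-|I|\big|\le C_0\Big(\sqrt{|I|L/m}+L/m\Big).
\end{equation}
For a suitable $C_0$, an i.i.d.\ uniform sample is regular with probability at least $1-n^{-5}$. This follows from Bernstein's inequality and a union bound over intervals whose endpoints are multiples of $1/n$. We fix an integer $s\asymp L$ such that every regular sample satisfies
\begin{equation}\label{double}
|I|/2\le P_m(I)\le2|I|\qquad\text{whenever }|I|\ge s/m .
\end{equation}

In sections \ref{parallel} to \ref{piecewise} the observations take values in $\{1,\dots,U\}$. For a CDF $G$ on this set put $G(x,v)=(1-v)G(x-1)+vG(x)$. The variables $W_i=F(X_i,V_i)$ are i.i.d.\ uniform, and almost surely
\begin{equation}\label{transform}
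X_i\le x\iff W_i\le F(x).
\end{equation}
The $W_i$ are not observed, but their order is the lexicographic order of the pairs $(X_i,V_i)$. We store an observation as $(X_i,\bar V_i)$, where $\bar V_i$ is $V_i$ truncated to $\lceil5L\rceil$ binary digits. This takes $O(\log(nU))$ bits, which we call a \emph{word}. With probability at least $1-n^{-3}$ the $\bar V_i$ are distinct, and then stored observations can be compared exactly.

\section{Estimating Quantiles using a Sweep}\label{sweep}

\subsection{A Single Sweep}

We first consider uniform observations that can only be compared. Let $T=2^D$ with $2\le T\le n$. A \emph{sweep} produces points close to $1/T,2/T,\dots$ in turn, without retaining them.

It works with nodes $(j,t)$, $0\le j\le D$, $0\le t<2^j$. Each node holds a point $\xi$ and an estimate $r$ of the value of that point. Nodes with $t=0$ hold $\xi=r=0$. For $t\ge1$ the parent of $(j,t)$ is $(j-1,\lfloor(t-1)/2\rfloor)$. Let $A$ be a power of two between $CL^3$ and $2CL^3$. With $w=2^{-j}$, the node is computed from the pair $(\xi,r)$ of its parent as follows:
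\begin{enumerate}
\item From a block of $8s/w$ new observations keep the $48s$ smallest that exceed $\xi$, or all of them if there are fewer.
\item For each kept point $\xi'$, let $r'$ be $r$ plus the fraction of a further block of $AT^2w$ observations that falls in $(\xi,\xi']$.
\item Give the node the pair $(\xi',r')$ for which $r'$ is closest to $tw$.
\end{enumerate}
For $t=1,\dots,T-1$ the sweep computes the missing ancestors of $(D,t)$, then $(D,t)$ itself, and emits its point $\xi_t$. On each level the index of the ancestor is nondecreasing in $t$. Hence no node is computed twice, and only the latest node on each level is stored. Here and below, an algorithm that cannot carry out a step stops and returns an arbitrary estimate.

\begin{proposition}\label{single}
A sweep stores $O(L)$ observations and counters. It reads $O(L^4T^2)$ observations, in blocks whose sizes are fixed in advance and are at least $s$. If all blocks are regular, then $|\xi_t-t/T|\le1/(4T)$ for all $t$.
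\end{proposition}

\begin{proof}
The number of observations is at most $\sum_{j=1}^D2^j(8s2^j+AT^22^{-j})=O(L^4T^2)$. We show by induction on $j$ that the pair held by $(j,t)$ satisfies
$$|\xi-t2^{-j}|\le2^{-j}/4,\qquad|r-\xi|\le j/(16TL).$$
This is clear for $t=0$. For $t\ge1$, let $\xi$ be the point of the parent. By induction $w/2\le tw-\xi\le5w/2$. By \eqref{double}, the first block has a point in $[tw,tw+w/8]$ and at most $48s$ points in $(\xi,tw+w/8]$, so that point is kept. If $\xi+12w\le1$, the block has at least $48s$ points in $(\xi,\xi+12w]$. Thus every kept point is at most $\xi+12w$.

By \eqref{reg} and $wT\ge1$, step 2 adds an error of at most
$$C_0\Big(\sqrt{12L/(AT^2)}+L/(AT)\Big)\le1/(16TL).$$
So $|r'-\xi'|\le j/(16TL)\le w/16$ for every kept point, and the chosen point is within $w/8+2w/16=w/4$ of $tw$.
\end{proof}

\subsection{Parallel Sweeps}\label{parallel}

A single sweep cannot reach the accuracy of the EDF, so we run several at once. Fix $\varepsilon$ and define $k$ by
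\begin{equation}\label{params}
CL^4/n\le\varepsilon\le1/C,\qquad k=\lceil L^4/(n\varepsilon^2)\rceil .
\end{equation}
Let $T$ be the largest power of two with $kT\le c_1/\varepsilon$, where $c_1\le1/10$ is a small constant. For large $C$ we have $T\ge2$. Moreover
\begin{equation}\label{sizes}
10\varepsilon\le1/(kT)=O(\varepsilon),\qquad kL^4T^2\le c_1^2n .
\end{equation}
The procedure is as follows:
\begin{enumerate}
\item Store the first $4sk$ observations. Keep those of ranks $4si$, $1\le i<k$, as \emph{anchors} $(x_i,\bar v_i)$, and put $x_0=1$, $x_k=U$. Let $\alpha_i$ be the $W$-value of anchor $i$, with $\alpha_0=0$, $\alpha_k=1$. Cell $i$ is $(\alpha_{i-1},\alpha_i]$, and its length is $w_i$.
\item For each cell maintain the number $N_i$ of all observations that fall in it.
\item Run one sweep in each cell. When the sweeps need a block of size $m$, read $4km$ observations and give each sweep the first $m$ that fall in its cell.
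\end{enumerate}
This takes $O(kL)$ words. By \eqref{sizes} the sweeps end before time $n$ if $c_1$ is small, and their emission times are fixed in advance.

Let $y_{i,t}$ be the $X$-value of the $t$th point emitted in cell $i$, and put $p_{i,t}=\alpha_{i-1}+tw_i/T$. Every sequence in $\{1,\dots,U\}$ indexed by $1\le t<T$ is extended by $-\infty$ for $t\le0$ and by $+\infty$ for $t\ge T$.

\begin{proposition}\label{cells}
There is an event $E$ of probability at least $1-n^{-2}$ on which $W_1,\dots,W_n$ is regular and the following hold.

(a) For all $i,t$ we have $1/(2k)\le w_i\le2/k$, and the $t$th point emitted in cell $i$ has $W$-value within $w_i/(4T)$ of $p_{i,t}$.

(b) Fix $i$. Let $G$ be any function with $|G-F|\le\varepsilon$ on an interval $I\subset\{1,\dots,U\}$ with least element $\ell$. Let $|p'_t-p_{i,t}|\le2\varepsilon$ for all $t$, and put $q_t=\min\{x\ge\ell:G(x)\ge p'_t\}$, or $q_t=U$ if there is no such $x$. Then
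\begin{equation}\label{interlace}
q_{t-1}\le y_{i,t}\le q_{t+1}
\end{equation}
for every $t$ with $y_{i,t}\in I$.
\end{proposition}

\begin{proof}
Suppose that the $\bar V_i$ are distinct and that the whole sample, the first $4sk$ observations and all the blocks of size $4km$ are regular. Each cell holds a fraction $1/k$ of the first $4sk$ observations. By \eqref{double} an interval of length $1/(4k)$ holds at most half as many. So $w_i\ge1/(4k)$, and \eqref{double} then gives the bounds on $w_i$. It also shows that a block of size $4km$ has at least $m$ points in each cell.

Given the first $4sk$ observations and the cell of every later one, the blocks passed to the sweeps are i.i.d.\ uniform on their cells. There are at most $n$ of them. We require each to be regular after rescaling to $[0,1]$, and this defines $E$. A union bound and proposition \ref{single} give (a).

For (b), let $W$ be the $W$-value belonging to $y_{i,t}$. By (a) and \eqref{sizes}, $w_i/T\ge5\varepsilon$. Hence $p'_{t-1}\le W-\varepsilon$ if $t>1$, and $p'_{t+1}\ge W+\varepsilon$ if $t<T-1$. By \eqref{transform}, $G(y_{i,t})\ge W-\varepsilon$, whereas $G(x)<W+\varepsilon$ for $\ell\le x<y_{i,t}$. This proves \eqref{interlace}.
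\end{proof}

\subsection{Cumulative Distribution Function}

Storing all the $y_{i,t}$ would take order $1/\varepsilon$ words. We shall instead store a short description of values $z_{i,t}$ that satisfy
\begin{equation}\label{near}
y_{i,t-\Lambda}\le z_{i,t}\le y_{i,t+\Lambda}\qquad(1\le i\le k,\ 1\le t<T)
\end{equation}
for a small integer $\Lambda\ge1$. Let $z'_{i,t}$ be the point of $[x_{i-1},x_i]$ nearest to $z_{i,t}$. Our estimator is
\begin{equation}\label{estimator}
\hat F(x)=\sum_{i=1}^k\frac{N_i}n\cdot\frac1{T-1}\sum_{t=1}^{T-1}\mathbf 1\{z'_{i,t}\le x\}.
\end{equation}
It is a proper CDF, so its quantiles are always defined.

\begin{proposition}\label{assemble}
On $E$, condition \eqref{near} implies $\|\hat F-F_n\|\le C\Lambda\varepsilon$.
\end{proposition}

\begin{proof}
Fix $x$. If $x<x_{i-1}$, cell $i$ contributes $0$ to both $\hat F(x)$ and $F_n(x)$. If $x\ge x_i$, it contributes $N_i/n$ to both. At most one cell has $x_{i-1}\le x<x_i$, and for that cell $\phi=(F(x)-\alpha_{i-1})/w_i$ lies in $[0,1]$.

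By \eqref{transform} and proposition \ref{cells}(a), $y_{i,t}$ is nondecreasing in $t$ and $\#\{1\le t<T:y_{i,t}\le x\}=\phi T+O(1)$. By \eqref{near}, the cell contributes $(N_i/n)(\phi+O(\Lambda/T))$ to $\hat F(x)$. By \eqref{reg} and \eqref{params}, $N_i/n=w_i+O(\varepsilon)$ and the cell contributes $\phi w_i+O(\varepsilon)$ to $F_n(x)$. The difference is $O(\Lambda/(kT)+\Lambda\varepsilon)=O(\Lambda\varepsilon)$.
\end{proof}

\section{Online Quantile Estimation: General Models}\label{general}

We describe the model by a probability measure $\pi$ on the CDFs on $\{1,\dots,U\}$, for instance the uniform measure on a cover. For a CDF $G$ put $g_i=G(x_i,\bar v_i)$ for $1\le i<k$, put $g_0=0$ and $g_k=1$, and define
$$q_{i,t}=\min\big\{x\ge1:G(x)\ge g_{i-1}+t(g_i-g_{i-1})/T\big\}.$$
Given the anchors, $\pi$ thus becomes a measure on a finite set of arrays $q$ that are nondecreasing in $t$. We say that an array \emph{interlaces} $y$ if $q_{i,t-1}\le y_{i,t}\le q_{i,t+1}$ for all $i,t$. If $\|G-F\|\le\varepsilon$, then $|g_i-\alpha_i|\le\varepsilon+n^{-5}\le2\varepsilon$. By proposition \ref{cells}(b), the array of such a $G$ interlaces $y$ on $E$.

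The algorithm maintains a set $S$ of arrays, initially all of them. It treats the pairs $(i,t)$ in a fixed order, as soon as $y_{i,t+\Lambda}$ is known. For this it buffers the last $2\Lambda+1$ emissions of each cell. Suppressing $i$, it makes the following \emph{trial} at $t$, with integers $u,v\ge0$ specified below:
\begin{enumerate}
\item Let $\mu=\pi(\cdot\mid S)$ and let $z$ be the least median of $q_t$ under $\mu$.
\item If $y_{t+2u+1}<z$, reject $z$ as too high. Replace $S$ by $S\cap\{q_{t+2u}<z\}$ and make a new trial at $t$.
\item Otherwise, if $y_{t-2v-1}>z$, reject $z$ as too low. Replace $S$ by $S\cap\{q_{t-2v}>z\}$ and make a new trial at $t$.
\item Otherwise accept. Put $z_t=z$ and replace $S$ by $S\cap\{q_{t-2v-2}\le z\le q_{t+2u+2}\}$.
\end{enumerate}
An interlacing array satisfies $q_{t+2u}\le y_{t+2u+1}\le q_{t+2u+2}$ and $q_{t-2v-2}\le y_{t-2v-1}\le q_{t-2v}$, so it is never removed. A rejection removes $z$ from the support of $q_t$, so each pair takes at most $U$ trials.

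Call the sequence of outcomes so far the \emph{history}. Together with the anchors it determines $S$ and all accepted values. It therefore suffices to store the history.

\subsection{Selection of $u$ and $v$}

Listing the positions of the rejections would cost order $L$ bits for each halving of $\pi(S)$. To do better we choose $u$ and $v$ so that the three possible new sets overlap little. Fix $\eta\in(0,1]$, let $\theta=\eta/(4n)$, and define
$$a_j=\mu\{q_{t+2j}<z\},\qquad b_j=\mu\{q_{t-2j}>z\},\qquad j\ge0.$$
These sequences are nonincreasing and at most $1/2$. Following the rule in \cite{Indyk}, let $u$ and $v$ be the least indices with
\begin{equation}\label{rule}
a_u^{1+\eta}\le a_{u+1}+\theta,\qquad b_v^{1+\eta}\le b_{v+1}+\theta .
\end{equation}
Let $R$ be the least integer with $2^{-(1+\eta)^R}\le\theta$. If the first inequality fails at $0,\dots,R-1$, then $a_R\le2^{-(1+\eta)^R}\le\theta$, so it holds at $R$. The same applies to the second. Thus $u,v\le R$, and \eqref{near} holds with
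$$\Lambda=2R+1=O(\eta^{-1}\log L).$$

\begin{proposition}\label{kraft}
Consider all histories $h$ that complete a given number of pairs and leave a set $S_h$ of positive measure. Then $\sum_h\pi(S_h)^{1+\eta}\le e$.
\end{proposition}

\begin{proof}
First consider one pair, started from a set $S$. Let $\Phi(S)$ be the sum of $(\pi(S')/\pi(S))^{1+\eta}$ over all sequences of outcomes that end with acceptance, where $S'$ is the resulting set. We prove $\Phi(S)\le1+1/n$ by induction on the size of the support of $q_t$.

The two rejections retain fractions $a_u$ and $b_v$ of the measure and reduce the support. When the support is a single point, both fractions are zero. The events $\{q_{t+2u+2}<z\}$ and $\{q_{t-2v-2}>z\}$ are disjoint, so acceptance retains the fraction $1-a_{u+1}-b_{v+1}$. Using \eqref{rule} and $a_u,b_v\le1/2$,
\begin{align*}
\Phi(S)&\le1-a_{u+1}-b_{v+1}+\big(a_u^{1+\eta}+b_v^{1+\eta}\big)(1+1/n)\\
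&\le1+2\theta+2^{-\eta}/n\le1+1/n,
\end{align*}
because $1-2^{-\eta}\ge\eta/2$. Each pair therefore multiplies the sum in the statement by at most $1+1/n$, and there are at most $n$ pairs.
\end{proof}

After each pair we sort the possible histories by decreasing $\pi(S_h)$, breaking ties in a fixed way, and store the rank of the actual one. The sorted list depends on the data only through the anchors. By proposition \ref{kraft}, the rank is at most $e\,\pi(S_h)^{-(1+\eta)}$.

\begin{theorem}\label{ball}
Suppose $\eta\in(0,1]$, $n\ge n_0(\eta)$, and $\varepsilon,k$ satisfy \eqref{params}. For every $\pi$ there is a sequential estimator with the following property. For every $F$ on $\{1,\dots,U\}$ with $\pi\{G:\|G-F\|\le\varepsilon\}>0$, with probability at least $1-n^{-2}$,
$$\|\hat F-F_n\|\le C\eta^{-1}\varepsilon\log L$$
and the number of bits used is at most
$$(1+\eta)\log\frac1{\pi\{G:\|G-F\|\le\varepsilon\}}+CkL\log(nU).$$
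\end{theorem}

\begin{proof}
Use \eqref{estimator} with the accepted values. On $E$, the set $S$ always contains the arrays of all $G$ within $\varepsilon$ of $F$. So the algorithm completes, and the bound on the rank gives the first term. Since $\Lambda\le L$ for large $n$, everything else takes $O(kL)$ words. The error bound is proposition \ref{assemble}.
\end{proof}

\begin{remark}
If $\pi$ has full support, the error bound holds for every $F$. A poor model then costs memory and does not cost accuracy. If $\pi=\sum_{j\ge1}2^{-j}\pi_j$, the memory bound exceeds the bound for $\pi_j$ by at most $2j$ bits, simultaneously for all $j$. Thus the estimator adapts to unknown smoothness or shape, and nothing corresponding to the truncation order $N$ has to be selected.
\end{remark}

\section{Online Quantile Estimation: Piecewise Models}\label{piecewise}

The factor $\log L$ can be removed when $F$ can be described one interval at a time.

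\begin{theorem}\label{pieces}
Suppose $\varepsilon,k$ satisfy \eqref{params}, $U\le n^\beta$ for a constant $\beta$, and $\mathcal D$ is a set of at most $n^\beta$ real functions on $\{1,\dots,U\}$. There is a sequential estimator with the following property. If $\{1,\dots,U\}$ splits into $J$ intervals, on each of which $F$ is within $\varepsilon$ of some member of $\mathcal D$, then with probability at least $1-n^{-2}$ we have $\|\hat F-F_n\|\le C\varepsilon$ and the estimator uses $O(JL+kL^2)$ bits. The intervals need not be known.
\end{theorem}

\begin{proof}
Take as candidates the sequences $q_t=\min\{x\ge\ell:G(x)\ge\gamma+t\gamma'\}$, with $q_t=U$ if there is no such $x$. Here $G\in\mathcal D$, $1\le\ell\le U$, and $\gamma,\gamma'\in[0,1]$ are multiples of $n^{-3}$. There are $2^{O(L)}$ candidates. Let $\pi$ be uniform on them.

We treat each cell separately, in \emph{runs}. A run starts at some $t_0$ with $S$ equal to the set of all candidates, and makes the trials of section \ref{general} with $u=v=0$. Every rejection at least halves $S$, so a run has $O(L)$ rejections. We store $t_0$ and the positions and types of the rejections in $O(L^2)$ bits. These determine $S$ and the values accepted in the run.

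Acceptance cannot empty $S$, since candidates with $q_t=z$ survive it. If a rejection at $t_1$ empties $S$, we close the run. Choose a candidate $q$ that was in $S$ before the first trial at $t_1$. For $t_0+2\le t\le t_1-3$, the acceptances at $t-2$ and $t+2$ give
$$y_{t-3}\le z_{t-2}\le q_t\le z_{t+2}\le y_{t+3}.$$
Replace $z_t$ by $q_t$ at these positions and put $z_{t_1}=y_{t_1}$. The run is now described by $t_0$, $t_1$, $q$ and at most five further values, which takes $O(L)$ bits. The next run starts at $t_1+1$. Condition \eqref{near} holds with $\Lambda=3$, so proposition \ref{assemble} gives the error bound.

It remains to count closed runs on $E$. Call $t\in\{0,\dots,T-1\}$ a break of its cell if $y_t$ and $y_{t+1}$ do not lie in a common interval of the partition. The emissions are nondecreasing within cells and from each cell to the next. So there are at most $J+2k$ breaks in all. If there is no break in $[t_0-1,t_1]$, proposition \ref{cells}(b) provides a candidate that satisfies \eqref{interlace} for $t_0-1\le t\le t_1+1$. That candidate survives all trials at $t_0,\dots,t_1$, so the run does not close at $t_1$. Hence each closed run has a break in $[t_0-1,t_1]$. A break serves at most two runs, so there are at most $2J+4k$ closed runs.
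\end{proof}

\section{Quality of CDF and Quantile Estimates}\label{quality}

\subsection{The Optimal Memory}

We return to observations on the real line.

\begin{theorem}\label{law}
There are absolute constants $c,C$ such that the following holds. Suppose $\cF$ is any class of CDFs with a continuous member, $\eta\in(0,1]$, $n\ge n_0(\eta)$ and $L^5/n\le\delta\le1$. Put $\varepsilon=c\eta\delta/\log L$. Then
$$\max\Big\{H(5\delta),\frac c{n\delta^2}\Big\}-2\le B(n,\delta)\le(1+\eta)H(\varepsilon)+C\Big(L+\frac{L^6}{n\delta^2}\Big)\log\big(nU(\varepsilon)\big).$$
The upper bound is attained with failure probability at most $n^{-2}$. The continuous member is needed only for the lower bound $c/(n\delta^2)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Replace each observation by the index of its mesh interval. This does not increase distances between CDFs. Apply theorem \ref{ball} with $\pi$ uniform on a minimal $\varepsilon$-cover, and stop if the stated memory would be exceeded. For large $n$, condition \eqref{params} holds and $k\le1+L^5/(n\delta^2)$. Place the estimated mass of each mesh interval at a fixed point of that interval. On $E$, by \eqref{double}, a mesh interval that is not a single point holds a fraction at most $2\varepsilon$ of the sample. The total error is at most $C\eta^{-1}\varepsilon\log L+2\varepsilon\le\delta$ when $c$ is small.

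\emph{Entropy lower bound.} Let $F^1,\dots,F^M\in\cF$ have pairwise distances greater than $5\delta$. A maximal such set is a cover, so we may take $M\ge2^{H(5\delta)}$, or $M$ arbitrarily large if the entropy is infinite. Generate samples from all the $F^j$ by applying their quantile functions to one uniform sample, with EDF $\Gamma$. Use the same $V_i$ for all of them. The $j$th sample has EDF $\Gamma\circ F^j$.

If the uniform sample is regular, \eqref{double} shows that these $M$ EDFs have pairwise distances greater than $2\delta$. Each of the $2^B$ possible estimates is then within $\delta$ of at most one of them. So the estimator succeeds for at most $2^B$ values of $j$. Taking expectations gives $(3/4-n^{-5})M\le2^B$.

\emph{Noise lower bound.} Let $F\in\cF$ be continuous and let $K=\lfloor c/(n\delta^2)\rfloor$, which we may assume positive. Choose $\tau_j$ with $F(\tau_j)=j/(2K)$ for $1\le j\le K$. Put $Z_j=nF_n(\tau_j)$ and $Z_0=0$. Given $Z_1,\dots,Z_{j-1}$, the increment $Z_j-Z_{j-1}$ is binomial with $n-Z_{j-1}$ trials and success probability $1/(2K-j+1)$. If $Z_{j-1}\le3n/4$, its variance is at least $n/(16K)$.

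Point probabilities of a binomial variable are at most a constant divided by its standard deviation. So the conditional probability that $Z_j$ lies in a given interval of length $2n\delta$ is at most $C\delta\sqrt{nK}\le1/2$, when $c$ is small. For any fixed function $g$ it follows that
$$P\big(\|F_n-g\|\le\delta,\ Z_K\le3n/4\big)\le2^{-K}.$$
Since $P(Z_K>3n/4)\le1/4$, a union bound over the possible estimates gives $2^{B-K}\ge1/2$.
\end{proof}

For a polynomial mesh this is the bound stated in the introduction. With no assumption on the mesh, \eqref{mesh} still gives $B(n,\delta)\le L^{C}(1+H(\varepsilon/3))$ for $\delta\ge n^{-1/2}/L$. So at the accuracy of the EDF, entropy determines memory up to logarithms for every class.

\begin{remark}
Removing the factor $\log L$ for all classes would have a consequence in computational geometry. For $a\in\{0,\dots,m\}^d$ define a CDF on $\{1,\dots,2d\}$ by $G_a(2i)=i/d$ and $G_a(2i-1)=(i-1+a_i/m)/d$. Then $\|G_a-G_b\|=\|a-b\|_\infty/(md)$. Given $M$ data points, the class of all $G_a$ with $a$ within distance $1$ of a data point has $H(1/(md))\le\log M$. Suppose that $KH(\delta/K)+L^C$ bits sufficed at $n=(md)^2$ and $\delta=K/(md)$, for a constant $K$. Tabulate the updates, and for each final state the data point whose CDF is nearest to the estimate. Sampling from $G_a$ would then answer the near neighbour query $a$ within a factor $O(K)$, using space $M^{O(K)}2^{O(L^C)}$ and a number of probes polynomial in $m$, $d$ and $\log M$. The best factor we know of in this setting is Indyk's $O(\log\log d)$ \cite{Indyk}, and it is optimal for decision trees \cite{ACP}. We do not prove that the factor $\log L$ is necessary.
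\end{remark}

For standard classes theorem \ref{pieces} gives the exact order. Let $\varphi$ denote the standard normal density.

\begin{theorem}\label{exact}
Suppose $\cF$ is one of the following classes, with the exponent $\kappa$ shown:
\begin{enumerate}
\item[(i)] unimodal densities on $[0,1]$ bounded by $2$, with $\kappa=1/2$;
\item[(ii)] log-concave densities with mean $0$ and variance $1$, with $\kappa=1/3$;
\item[(iii)] densities $f\in L_2$ with $\|(x-\frac d{dx})^rf\|_2\le A_0$, for a fixed integer $r\ge1$ and a fixed $A_0>\|(x-\frac d{dx})^r\varphi\|_2$, with $\kappa=4/(2r+3)$.
\end{enumerate}
Then $B(n,\delta)\asymp\delta^{-\kappa}$ whenever $\delta^{-\kappa}\ge L^2+L^6/(n\delta^2)$. In particular, there are estimators using $B_n$ bits for which $\sqrt n\|\hat F-F_n\|\to0$ in probability, uniformly over $\cF$, if and only if $B_n/n^{\kappa/2}\to\infty$.
\end{theorem}

\begin{proof}
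Appendix \ref{classes} shows that $H(\delta)\ge c\delta^{-\kappa}$, so theorem \ref{law} gives the lower bound. It also shows that, on a polynomial mesh, theorem \ref{pieces} applies with $J=O(L+\varepsilon^{-\kappa}/L)$. Take $\varepsilon=c\delta$ and return to the real line as in the proof of theorem \ref{law}. The memory is $O(\delta^{-\kappa}+L^2+L^6/(n\delta^2))$.

For necessity in the last statement, take $\delta=\tau/\sqrt n$ with $\tau>0$ fixed and arbitrarily small. This gives $B_n\ge c\tau^{-\kappa}n^{\kappa/2}$ for large $n$. For sufficiency let $\tau\to0$ slowly.
\end{proof}

\subsection{Streams of Unknown Length}\label{anytime}

The estimator of \cite{SVM} can be queried after every observation. The same can be arranged here at little cost.

\begin{theorem}
Suppose $\cF$ has a polynomial mesh and $L^5/n\le\delta_n=o(n^{-1/2})$. Let $b_n$ be the upper bound for $B(n,\delta_n)$ in theorem \ref{law}, or in theorem \ref{exact} where it applies. There is a single sequential estimator, not given $n$, which at time $n$ uses at most $2\max_{m\le n}b_m+O(L^4)$ bits and reports a CDF $\tilde F_n$ such that, for every $F\in\cF$,
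$$\sqrt n\,\|\tilde F_n-F_n\|\to0\quad\text{almost surely.}$$
\end{theorem}

\begin{proof}
Let epoch $j$ consist of observations $2^j+1,\dots,2^{j+1}$. For all large $j$, run the estimator for length $2^j$ on epoch $j$ and call its output $G_j$. Keep only the latest output and the running state. At the end of epoch $j$, also store the cut points $G_j^{-1}(i/j^2)$, $1\le i<j^2$, and from then on count the observations that do not exceed each of them. The cut points belong to a fixed set of size $2^{O(j)}$. Thus all cut points and counts take $O(L^4)$ bits at time $n$.

At time $n$ let $j=\lfloor L/4\rfloor$, and let $G$ be the latest output, whose epoch has length at least $n/4$. For $x\in\mathbb R$ let $a$ be the largest cut point of epoch $j$ not exceeding $x$, or $-\infty$ if there is none. Let $N(a)$ be its count, with $N(-\infty)=0$. Consider
$$N(a)/n+G(x)-G(a).$$
By the Borel--Cantelli lemma, almost surely all late epochs meet their error bounds. Likewise, the underlying uniform samples of all late epochs and all long initial segments are regular. Since $G_j(x)-G_j(a)\le j^{-2}$, we get $F(x)-F(a)=O(L^{-2})$ uniformly in $x$. By \eqref{reg}, both $G(x)-G(a)$ and $F_n(x)-F_n(a)$ then equal $F(x)-F(a)+o(n^{-1/2})$. The count $N(a)$ misses at most $2n^{1/4}$ observations. So the displayed function is uniformly within $o(n^{-1/2})$ of $F_n$.

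Take its running maximum, truncate to $[0,1]$, and set it to $1$ to the right of both the support of $G$ and the cut points. This gives a CDF with the same property, since by \eqref{reg} the EDF has mass $o(n^{-1/2})$ to the right of the support of $G$.
\end{proof}

\subsection{Limitations of Running Averages}

Call an estimator \emph{order-insensitive} if, for each fixed input, permuting the input does not change the law of its output. The static Hermite estimator of \cite{SVM}, with its sums kept in fixed-point arithmetic, is of this kind. So is any estimator built from such sums of fixed functions, whatever the functions and however the sums are decoded. These estimators cannot attain theorem \ref{law}.

\begin{theorem}
Fix $K\ge2$. There are classes $\cF^{(n)}$ over which $O(L^8)$ bits suffice for asymptotic equivalence with the EDF, but over which every order-insensitive estimator with $P_F(\|\hat F-F\|\le K/\sqrt n)\ge3/4$ uses $\Omega(\sqrt n/L^2)$ bits.
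\end{theorem}

\begin{proof}
We use the gap-$\ell_\infty$ lower bound of \cite{BJKS}, in the form stated in \cite{PW}. Two parties hold $a,b\in\{0,\dots,m\}^d$. Either $|a_i-b_i|\le1$ for all $i$, or this holds for all but one $i$, at which $|a_i-b_i|=m$. A randomised protocol that distinguishes the two cases with probability $3/4$ must communicate $\Omega(d/m^2)$ bits.

Take $d=\lfloor\sqrt n/(20K)\rfloor$ and $m=\lceil L\rceil$. Let $P_a$ put masses $a_i/(md)$ and $(m-a_i)/(md)$ at $2i-1$ and $2i$. Let $Q_b$ put masses $(m-b_i)/(md)$ and $b_i/(md)$ at the same points. The CDF of $(P_a+Q_b)/2$ satisfies
$$F(2i)=\frac id,\qquad F(2i-1)=\frac{2i-1}{2d}+\frac{a_i-b_i}{2md}.$$
Let $\cF^{(n)}$ consist of these CDFs, over all pairs in either case. Each is within $\varepsilon=1/(2md)$ of one of the $2d+1$ CDFs for which $a-b$ is zero or is $\pm m$ times a coordinate vector. Theorem \ref{ball} gives error $O(\log L/(L\sqrt n))$ with $O(L^8)$ bits.

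Now take an order-insensitive estimator using $B$ bits. The first party draws $\nu$ from the binomial law with parameters $n$ and $1/2$, feeds the estimator $\nu$ draws from $P_a$, and sends $\nu$ and the state. The second party feeds it $n-\nu$ draws from $Q_b$. Up to order this is an i.i.d.\ sample from $F$. So $\|\hat F-F\|\le1/(20d)$ with probability at least $3/4$. The distance from $F$ to the uniform CDF on $\{1,\dots,2d\}$ is at most $1/(2md)$ in the first case and equals $1/(2d)$ in the second. Thus $\hat F$ distinguishes the cases, and $B+L+1=\Omega(d/m^2)$.
\end{proof}

\section{Conclusion}\label{conclusion}

We have shown that the memory needed to estimate a whole quantile function sequentially is essentially the memory needed to describe the distribution and the sampling noise. At the accuracy of the EDF the noise costs only a power of $\log n$, so the metric entropy of a nonparametric class decides the matter. For the smoothness class used with Hermite series estimators the threshold is $n^{2/(2r+3)}$ bits. In general, attaining the optimum requires an estimator that uses the order of the stream.

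These are results about memory. The algorithm of section \ref{general} enumerates a cover and is not computationally efficient. That of section \ref{piecewise} works with polynomially many candidates, but we have not optimised its logarithmic terms and make no claim about moderate sample sizes. Two questions remain open: whether the factor $\log\log n$ is necessary for general classes, and whether an equally sharp result holds for dynamic quantiles, where sweeps would measure different parts of a changing distribution at different times.

\appendix

\section{Approximation and Entropy of the Three Classes}\label{classes}

Let $\varepsilon$ be small with $\varepsilon\ge1/n$. Constants may depend on the class, and constant factors in the accuracy are absorbed by rescaling $\varepsilon$.

\subsection{Piecewise Approximation}

Let $\sigma$ be a positive integer and $p\in\{1,2\}$, with $\sigma p>1$. When $p=1$ we read $\|g^{(\sigma)}\|_1$ as the variation of $g^{(\sigma-1)}$ on the open interval. We use the following theorem of Birman and Solomjak \cite{BS}. For $\tau\le1$, the functions on $[0,1]$ with $\|g^{(\sigma)}\|_p\le1$ and $g(0)=\dots=g^{(\sigma-1)}(0)=0$ can be covered by $2^{O(\tau^{-1/\sigma})}$ uniform balls of radius $\tau$.

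For an interval $I$ put $\Delta(I)=|I|^{\sigma-1/p}\|F^{(\sigma)}\|_{L_p(I)}$. The CDFs with $\Delta(I)\le\varepsilon L^\sigma$ are approximated on $I$ to within $O(\varepsilon)$ by $2^{O(L)}$ functions. To see this, rescale $I$ to $[0,1]$, round the coefficients of the Taylor polynomial of degree $\sigma-1$, and apply the theorem to the remainder with $\tau=L^{-\sigma}$.

Cut any interval $I$ into $m$ equal lengths, and also into $m$ parts that each carry at most a share $1/m$ of $\int|F^{(\sigma)}|^p$. This gives at most $2m$ pieces, each with $\Delta\le\Delta(I)m^{-\sigma}$. Hence $I$ splits into $O(1+(\Delta(I)/\varepsilon)^{1/\sigma}/L)$ pieces of the above kind.

We verify two facts for each class.
\begin{itemize}
\item The densities are uniformly bounded and have mass at most $\varepsilon$ outside $[-\varepsilon^{-C},\varepsilon^{-C}]$.
\item Apart from two tails of mass $O(\varepsilon)$, the line splits into $O(L)$ intervals $I_j$, with pairs $(\sigma_j,p_j)$ from a fixed finite list, such that
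\begin{equation}\label{sum}
\sum_j\big(\Delta(I_j)/\varepsilon\big)^{1/\sigma_j}=O(\varepsilon^{-\kappa}).
\end{equation}
\end{itemize}
These facts suffice. Take as mesh the grid of spacing $\varepsilon$ on $[-\varepsilon^{-C},\varepsilon^{-C}]$, and shrink each piece until its endpoints are on the grid. On each part removed, and on the tails, $F$ is within $O(\varepsilon)$ of a constant. Let $\mathcal D$ consist of the approximants for all grid intervals, together with the constant multiples of $\varepsilon$ in $[0,1]$. Then $|\mathcal D|=n^{O(1)}$ and $J=O(L+\varepsilon^{-\kappa}/L)$.

\emph{Class (i).} The density has variation at most $4$. Take $I_1=[0,1]$ and $(\sigma,p)=(2,1)$.

\emph{Class (ii).} Here $f\le1$ \cite{LV}, and Chebyshev's inequality controls the tails. The function $\lambda=f\circ F^{-1}$ is positive and concave on $(0,1)$ \cite{Bobkov}. For $j\ge1$ let $I_j$ be the interval on which $2^{-j-1}\le F\le2^{-j}$, and put $\lambda_j=\lambda(2^{-j})$. On $[2^{-j-1},2^{-j}]$, concavity and positivity give $\lambda_j/2\le\lambda\le2\lambda_j$ and $|\lambda'|\le C2^j\lambda_j$, and $\lambda'$ is monotone. Thus $|I_j|\le2^{-j}/\lambda_j$, and $f'=\lambda'(F)\lambda(F)$ has variation at most $C2^j\lambda_j^2$ on $I_j$. With $(\sigma,p)=(3,1)$ we get $\Delta(I_j)\le C2^{-j}$. The same holds above the median, and \eqref{sum} follows.

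\emph{Class (iii).} The normalised Hermite functions satisfy $(x-\frac d{dx})h_l=\sqrt{2l+2}\,h_{l+1}$ and $(x+\frac d{dx})h_l=\sqrt{2l}\,h_{l-1}$. Expanding $f$ in this basis shows that $f,f',\dots,f^{(r)}$ and $x^rf$ are bounded in $L_2$. So $f$ is bounded, and by the Cauchy--Schwarz inequality its mass outside $[-a,a]$ is $O(a^{1/2-r})$.

Put $Y=\varepsilon^{-2/(2r+3)}$, so that $Y^2=\varepsilon^{-\kappa}$. On $[-Y,Y]$ take $(\sigma,p)=(r+1,2)$. Then $\Delta\le CY^{r+1/2}$ and $(\Delta/\varepsilon)^{1/(r+1)}\le CY^2$. On the two intervals with $2^jY\le|x|\le2^{j+1}Y$, $j\ge0$, take $(\sigma,p)=(1,2)$. Then $\Delta\le C(2^jY)^{1/2-r}$, so $\Delta/\varepsilon\le C2^{-j(r-1/2)}Y^2$. Summing gives \eqref{sum}.

\subsection{Entropy Lower Bounds}

Fix a smooth nonzero $\psi$ supported in $(0,1)$, with $|\psi'|\le1$ and $\int\psi=\int x\psi=0$. In each class we construct $2^m$ CDFs, with $m\asymp\varepsilon^{-\kappa}$, at pairwise distances of order $\varepsilon$. This gives $H(\delta)\ge c\delta^{-\kappa}$ for small $\delta$.

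For (i) and (ii) use
$$F_0(x)+\varepsilon\sum_{i=0}^{m-1}\pm\psi(mx-i),\qquad m=\lfloor c\varepsilon^{-\kappa}\rfloor,$$
with all choices of signs. In (i), $F_0$ has density $3/2-x$ on $[0,1]$. The derivative of the density changes by $O(c^2)$, so the density remains decreasing and between $0$ and $2$. In (ii), $F_0$ is the standard normal CDF. The density and its first two derivatives change by $O(c^3)$ on $[0,1]$, so the density remains log-concave. The conditions on $\psi$ preserve the mean and variance.

For (iii), let $\chi\ge0$ be smooth and compactly supported, with $\chi=1$ on $[0,1]$. With $m=\lfloor Y^2\rfloor$ use the densities
$$(1-\omega)\varphi(x)+cY^{-r-1/2}\Big[\chi(x/Y)+\sum_{i=0}^{m-1}\pm\psi'(Yx-i)\Big],\qquad\omega=cY^{1/2-r}\int\chi .$$
The bracket is nonnegative. Applying $x^a(d/dx)^b$ to it gives a function of $L_2$ norm $O(Y^{a+b+1/2})$. Since $(x-\frac d{dx})^r$ is a combination of such operators with $a+b\le r$, these densities belong to the class when $c$ is small. Their CDFs have pairwise distances $2c\|\psi\|Y^{-r-3/2}=2c\|\psi\|\varepsilon$.

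\end{document}
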